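# Which Knowledge Bases Can Be Embedded? The Existence of a Finite-Dimensional Convex Geometric Model Is $\Sigma^1_1$-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

A knowledge base of quasi-chained existential rules is known to have a convex geometric model whenever it has a finite model. We ask which knowledge bases have a convex geometric model when no finite model is available, and whether that model can then be written down. We show that deciding whether a knowledge base of existential rules has a convex geometric model in some space $\mathbb R^m$ is $\Sigma^1_1$-complete, and thus far harder than classical or finite satisfiability. The lower bound holds for one fixed quasi-chained ontology, with only the database varying, and for knowledge bases that are all satisfiable. It persists if we ask for a model in the plane, or for a model with compact regions in $\mathbb R^3$. Consequently, some satisfiable quasi-chained knowledge bases have no convex model in any finite dimension. Others have a compact three-dimensional convex model, but no convex model, in any finite dimension, that is semialgebraic or has a computable presentation.

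## 1 Introduction

Region-based embeddings represent objects as vectors and relations as sets of tuples of vectors. A rule then becomes a requirement on how these sets are placed, and an embedding that meets all such requirements is called a *geometric model*. Gutiérrez-Basulto and Schockaert (2018), who introduced this notion, singled out the models whose regions are convex. They proved that every finite model of a *quasi-chained* ontology can be turned into a convex geometric model. For fragments with the finite model property, a quasi-chained knowledge base can therefore be embedded exactly when it is satisfiable.

Their construction spends one dimension on each object and, as they point out, it gives no guarantee without the finite model property. Geometric models are themselves infinite structures, however, and they can satisfy rules that no finite structure satisfies (see Example 1). One might hope that every satisfiable quasi-chained knowledge base can be embedded. Failing that, one might hope that an embedding, when there is one, can be built from polytopes or from some other family of regions that a computer can store. This leads to the question studied here: *how hard is it to tell whether a knowledge base can be embedded at all?*

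There is reason to expect a mild answer. Rules cannot mention coordinates, sums or equality, and the dimension can be chosen freely. Moreover, both neighbouring problems are at the first level of the arithmetical hierarchy: unsatisfiability and finite satisfiability are recursively enumerable (r.e.).

**Objective and Contributions.** We determine the exact complexity of embeddability, and find that it lies outside the arithmetical hierarchy altogether.

First, we show that every convex geometric model contains one whose regions are convex hulls of countable sets. This places the problem in $\Sigma^1_1$, for arbitrary existential rules.

Second, as our main result, we prove a matching lower bound for a fixed quasi-chained ontology. The positive instances have models in the plane and compact models in $\mathbb R^3$. The negative instances are satisfiable, but have no convex model in any finite dimension. The central step shows that convexity and finite dimension alone force every model to conceal a real number that satisfies an infinite list of strict polynomial inequalities.

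Third, we deduce that neither semialgebraic regions nor computably presented regions suffice for all embeddable quasi-chained knowledge bases. Proofs omitted from the main text are given in the appendix.

## 2 Background

### 2.1 Existential Rules and Geometric Models

**Syntax.** An *existential rule* has the form $B_1\wedge\dots\wedge B_n\to\exists Z_1,\dots,Z_j.\,H$, where the $B_i$ and $H$ are relational atoms over variables and constants, and $Z_1,\dots,Z_j$ are the variables of $H$ that do not occur in the body. A *constraint* has $\bot$ as its head. An *ontology* $\Sigma$ is a finite set of rules and constraints, a *database* $D$ is a finite set of facts, and $\mathcal K=(\Sigma,D)$ is a *knowledge base* (KB). It is *satisfiable* if it has a first-order model.

An ontology is *quasi-chained* (QC) if, in each body, every atom shares at most one variable with the atoms before it, and no atom repeats a variable. The last condition is not in the original definition. Adding it only strengthens our lower bound, and it is needed for the result on finite models: the constraint $R(X,X)\to\bot$ holds in $\{R(a,b),R(b,a)\}$, but fails at the midpoint of $a$ and $b$ whenever $R$ is convex.

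**Semantics.** We write $\oplus$ for concatenation and $\mathrm{CH}$ for the convex hull.

**Definition 1 (Convex geometric model).** An $m$-dimensional *convex interpretation* $\eta$ assigns a vector $\eta(c)\in\mathbb R^m$ to each constant $c$, and a convex region $\eta(R)\subseteq\mathbb R^{km}$ to each $k$-ary relation name $R$. It defines a structure with universe $\mathbb R^m$, in which $R(\mathbf x_1,\dots,\mathbf x_k)$ holds iff $\mathbf x_1\oplus\dots\oplus\mathbf x_k\in\eta(R)$. If this structure satisfies $\Sigma$ and $D$, then $\eta$ is a *convex geometric model* of $(\Sigma,D)$. A KB is *embeddable* if it has such a model for some finite $m$.

Gutiérrez-Basulto and Schockaert (2018, Definition 3) require instead that any finite set of points can be given names and extended to a model. The two definitions admit the same regions. In one direction we name the points at which a rule body holds. In the other we close the named points under witnesses, and name these by nulls.

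**Example 1.** Let $D=\{\mathit{Root}(c),N(c)\}$, and let $\Sigma$ consist of
$$
\begin{gathered}
N(X)\to\exists Y.\,S(X,Y),\qquad S(X,Y)\to N(Y),\qquad S(X,Z)\wedge S(Y,Z)\to E(X,Y),\\
S(X,X')\wedge E(X',Y')\wedge S(Y,Y')\to E(X,Y),\qquad \mathit{Root}(X)\wedge E(X,Y)\wedge S(Z,Y)\to\bot .
\end{gathered}
$$
Every model has an $S$-path $c=x_0,x_1,\dots$. If $x_i=x_j$ with $1\le i<j$, we derive $E(x_0,x_{j-i})$, which violates the constraint. Hence there is no finite model. There is a convex model on the real line: take $\eta(c)=1$, $\eta(\mathit{Root})=\{1\}$ and $\eta(N)=[0,1]$, and interpret $S$ and $E$ as the graphs of $x\mapsto x/2$ and of the identity on $[0,1]$.

### 2.2 Degrees of Undecidability

A relation between natural numbers and sequences $x\in\mathbb N^{\mathbb N}$ is *arithmetical* if it is obtained from a computable relation by quantifying over natural numbers. A set $A\subseteq\mathbb N$ is $\Sigma^1_1$ if $A=\{e\mid\exists x.\,\varphi(e,x)\}$ for an arithmetical $\varphi$, and $\Pi^1_1$ if its complement is $\Sigma^1_1$. A sequence is *hyperarithmetical* if its graph is both. This includes all computable sequences, and all sequences computable from finitely many iterations of the halting problem. Completeness refers to computable many-one reductions, and a $\Sigma^1_1$-complete set is not $\Pi^1_1$. We use three classical results.

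1. There is a uniformly computable sequence $(T_e)_{e\in\mathbb N}$ of non-empty trees of finite sequences of positive integers such that $\{e\mid T_e\text{ has an infinite branch}\}$ is $\Sigma^1_1$-complete (Kleene; see Rogers 1967, Chapter 16).
2. If $\varphi$ is arithmetical, then the set of $e$ such that $\varphi(e,x)$ holds for some hyperarithmetical $x$ is $\Pi^1_1$ (Kleene; see Moschovakis 2009, 4D.3).
3. Quantifiers can be effectively eliminated from first-order formulas over the ordered field $\mathbb R$, whose theory is thus decidable (Tarski 1951).

## 3 Countably Generated Models

Definition 1 quantifies over arbitrary convex sets, which need not have countable descriptions. For instance, an open disc remains convex when any subset of its boundary is added. We first show that this freedom is never needed.

**Definition 2 (Presentation).** A *presentation* consists of a dimension $m$, a vector for each constant and, for each $k$-ary relation name, a finite or infinite sequence of points in $\mathbb R^{km}$. It *generates* the interpretation whose regions are the convex hulls of these sequences. If the sequences are bounded, it *compactly generates* the interpretation whose regions are their closed convex hulls.

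We code a presentation as an element of $\mathbb N^{\mathbb N}$ by listing $m$, the lengths of the sequences, and a rational $2^{-n}$-approximation of each coordinate for each $n$.

**Proposition 1.** *If $\eta$ is a convex geometric model of a KB $\mathcal K$, then some presentation of the same dimension generates a model $\eta'$ of $\mathcal K$ with $\eta'(R)\subseteq\eta(R)$ for all $R$.*

To see this, call an assignment of points to variables a *match* of a body if it makes all its atoms true. When all regions are polytopes, the matches of a body also form a polytope, since they are bounded and are defined by finitely many linear inequalities. If each vertex of this polytope has a witness for the head in some convex region, then so does every match, by averaging the witnesses.

Now keep the vectors of the constants, and let $\eta_0(R)$ be the convex hull of the tuples required by the database. Given $\eta_j$, consider each rule and each vertex of its polytope of matches in $\eta_j$, and choose a witness in $\eta$. Adding the resulting finitely many head tuples and taking convex hulls gives $\eta_{j+1}$. Let $\eta'$ be the union of the $\eta_j$. Every match in $\eta'$ is a match in some $\eta_j$, so it has a witness in $\eta_{j+1}$. The constraints hold because $\eta'$ is contained in $\eta$. This proves Proposition 1.

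**Proposition 2.** *The relations "$x$ generates a model of $\mathcal K$" and "$x$ compactly generates a model of $\mathcal K$" are arithmetical. Hence embeddability is in $\Sigma^1_1$. The same holds if the dimension is fixed, if the regions must be compact, or both.*

## 4 Embeddability of Quasi-Chained Knowledge Bases

We now state our main result.

**Proposition 3.** *There are a quasi-chained ontology $\Sigma_*$ and a computable sequence of databases $D_e$ such that every $\mathcal K_e=(\Sigma_*,D_e)$ is satisfiable, and the following are equivalent:*

- (a) *$T_e$ has an infinite branch;*
- (b) *$\mathcal K_e$ has a 3-dimensional convex geometric model with compact regions;*
- (c) *$\mathcal K_e$ has a 2-dimensional convex geometric model;*
- (d) *$\mathcal K_e$ is embeddable.*

Together with Proposition 2, this gives the following.

**Corollary 1.** *Embeddability is $\Sigma^1_1$-complete, even for the fixed ontology $\Sigma_*$. So is the existence of a convex geometric model in dimension 2, and of one with compact regions in dimension 3. Moreover, some satisfiable QC knowledge bases are not embeddable.*

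The rest of this section gives the construction and explains why it works.

**From Trees to Polynomials.** Let $\Omega=\mathbb Z[t,t^{-1}]$ be the ring of Laurent polynomials. For a non-empty sequence $\sigma=(n_1,\dots,n_j)$ of positive integers, let $I_\sigma\subseteq(0,1]$ be the closed interval between the continued fractions $[0;n_1,\dots,n_j]$ and $[0;n_1,\dots,n_j+1]$. An irrational number lies in $I_\sigma$ iff its expansion begins with $0;\sigma$.

Let $S_e\subseteq\Omega$ consist of all products of $t$, $t^{-1}$, $1-t$ and the polynomials
$$(bt-a)(b't-a'),$$
where $a,b,a',b'$ are positive integers such that either $a/b=a'/b'$, or $[a/b,a'/b']=I_\sigma$ for some $\sigma\notin T_e$. These generators are all positive at a number $\alpha>0$ iff $\alpha$ is irrational, is smaller than 1, and avoids $I_\sigma$ for every $\sigma\notin T_e$. Therefore
$$T_e\text{ has an infinite branch}\iff\exists\alpha>0\ \ \forall s\in S_e:\ s(\alpha)>0.\tag{1}$$
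Let $P_e$ be the set of non-empty finite sums of elements of $S_e$. It is r.e., uniformly in $e$. Every generator has a positive lowest-order coefficient, and hence so does every element of $P_e$. Thus $P_e\cap-P_e=\emptyset$, whether or not $\alpha$ exists.

**Naming Polynomials by Words.** The five *letters* $\circ,+,-,\times,\div$ act on $\Omega$ by sending $p$ to $p$, $p+1$, $p-1$, $tp$ and $t^{-1}p$, respectively. They generate the group of all maps $p\mapsto t^jp+r$ with $j\in\mathbb Z$ and $r\in\Omega$. We call $\circ$ the *idle* letter. The value $\mathrm{val}(w)$ of a word $w$ is obtained by applying its letters to $0$, from left to right. The empty word is $\epsilon$.

We use a nondeterministic machine with finitely many states and $k$ registers, each holding an element of $\Omega$. Registers $3,\dots,k$ are *counters*, which only receive the letters $\circ,+,-$. There are two kinds of transition from a state $Q$ to a state $Q'$. A *move* $(Q,a_1,\dots,a_k,Q')$ applies $a_i$ to register $i$, for all $i$. A *test* $(Q,i,Q')$ changes no register, and is available only if counter $i$ is zero.

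On input $e$, the machine starts in state $Q_0$, after $+^e$ has been applied to register 3 and $\circ^e$ to the others. The *traces* $w_1,\dots,w_k$ of a run are the words applied to the registers, including these initial segments. They all have the same length. Lemma 1 in the appendix provides a machine with two states $Q_=$ and $Q_\pm$, each with an all-idle loop, that has the following property.

> **(M)** Let $u,v$ be words without idle letters, and consider the runs on input $e$ whose first two traces become $u$ and $v$ when idle letters are deleted. Some such run ends in $Q_=$ iff $\mathrm{val}(u)=\mathrm{val}(v)$. Some such run ends in $Q_\pm$ iff $\mathrm{val}(u)=-\mathrm{val}(v)\in P_e$.

**The Ontology.** We use a binary relation name $R_a$ for each letter $a$, and a binary name $E$ as a substitute for equality. The ontology $\Sigma_*$ contains the following rules for each letter $a$:
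$$E(X,Y)\to E(Y,X),\qquad E(X,Y)\wedge E(Y,Z)\to E(X,Z),\tag{2}$$
$$E(X,Y)\to\exists Z.\,R_a(X,Z),\tag{3}$$
$$E(X,Y)\wedge R_a(X,X')\wedge R_a(Y,Y')\to E(X',Y').\tag{4}$$
For all two-letter words $ab$ and $cd$ that act in the same way on $\Omega$, it contains
$$R_a(X,Y)\wedge R_b(Y,Z)\wedge R_c(X,Y')\wedge R_d(Y',Z')\to E(Z,Z').\tag{5}$$
Each state is a $k$-ary relation name. The machine is simulated by the next rules, with one instance of (7) for each move and one of (8) for each test:
$$\mathit{Zero}(X)\wedge R_\circ(X,Y)\to\mathit{Zero}(Y),\qquad \mathit{Zero}(X)\wedge E(X,Y)\to\mathit{Zero}(Y),\tag{6}$$
$$Q(\bar X)\wedge R_{a_1}(X_1,Y_1)\wedge\dots\wedge R_{a_k}(X_k,Y_k)\to Q'(\bar Y),\tag{7}$$
$$Q(\bar X)\wedge\mathit{Zero}(X_i)\to Q'(\bar X),\tag{8}$$
$$Q_=(\bar X)\to E(X_1,X_2),\qquad Q_\pm(\bar X)\to\mathit{Pos}(X_1),\qquad Q_\pm(\bar X)\to\mathit{Neg}(X_2).\tag{9}$$
Finally, a clash between signs is detected and traced back to the root:
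$$\mathit{Pos}(X)\wedge E(X,Y)\wedge\mathit{Neg}(Y)\to\mathit{Bad}(X),\tag{10}$$
$$R_a(X,Y)\to\mathit{Next}(X,Y),\quad \mathit{Next}(X,Y)\wedge\mathit{Bad}(Y)\to\mathit{Bad}(X),\quad \mathit{Root}(X)\wedge\mathit{Bad}(X)\to\bot.\tag{11}$$
All these rules are quasi-chained. The detour through $\mathit{Bad}$ lets the regions for $\mathit{Pos}$ and $\mathit{Neg}$ touch at a limit point, which is what allows our models to be compact.

The database $D_e$ has a constant $c_w$ for each word $w$ of the form $\circ^j$ or $+^j$ with $0\le j\le e$. It contains $\mathit{Root}(c_\epsilon)$, $\mathit{Zero}(c_\epsilon)$, $E(c_\epsilon,c_\epsilon)$, all facts $R_a(c_w,c_{wa})$ over these constants, and $Q_0(c_{w_1},\dots,c_{w_k})$ for the initial traces $w_1,\dots,w_k$.

**The Role of Finite Dimension.** Given $\alpha$ as in (1), we obtain a model by placing the polynomial $p$ at the point $(p(\alpha),p(\alpha)^2)$. The letters then act as affine maps. A convex combination of such points is zero only if all of them are, so taking convex hulls does not disturb the tests.

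The converse is the difficult direction. An arbitrary model may have any dimension, its regions need not be closed, and nothing says that $R_a$ is the graph of a function. What a model does provide is an equivalence relation on mixtures of polynomials, obtained from $E$. For $Y\subseteq\Omega$, let $\Delta(Y)$ be the set of finitely supported probability distributions on $Y$. Maps on $\Omega$ act on distributions by moving their mass.

**Proposition 4.** *Let $S\subseteq\Omega$ contain $t$ and $t^{-1}$ and be closed under products. Let $P$ be the set of non-empty finite sums of elements of $S$. Suppose that $m\in\mathbb N$ and an equivalence relation $\sim$ on $\Delta(\Omega)$ satisfy:*

- (C1) *if $\mu\sim\nu$, $\mu'\sim\nu'$ and $\lambda\in[0,1]$, then $\lambda\mu+(1-\lambda)\mu'\sim\lambda\nu+(1-\lambda)\nu'$;*
- (C2) *if $\mu\sim\nu$, then $a\mu\sim a\nu$ for every letter $a$;*
- (C3) *for every $Y\subseteq\Omega$ of size $m+2$, there are $\mu\sim\nu$ in $\Delta(Y)$ with disjoint supports;*
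- (C4) *no element of $\Delta(P)$ is equivalent to an element of $\Delta(-P)$.*

*Then there is a real $\alpha>0$ with $s(\alpha)>0$ for all $s\in S$.*

Condition (C3) comes from Radon's theorem, and it is the only place where the dimension is used. To prove the proposition, we turn $\sim$ into a finite-dimensional vector space on which the translations of $\Omega$ act as commuting matrices. Multiplication by $t$ acts linearly on suitable logarithms of these matrices, and $\alpha$ is found among the eigenvalues of that action.

**Example 2.** Let $S$ be generated by $t$, $t^{-1}$ and all $1-nt$ with $n\ge1$. Then $P\cap-P=\emptyset$, so equality of distributions satisfies (C1), (C2) and (C4). But $S$ says that $t$ is a positive infinitesimal. By Proposition 4, no relation satisfies all four conditions, for any $m$.

**Binary Relations.** Knowledge graphs have no relations of higher arity. These can be avoided at the cost of a larger, but still fixed, dimension.

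**Proposition 5.** *Embeddability is $\Sigma^1_1$-complete for some fixed QC ontology with only unary and binary relation names. The positive instances of the reduction have models with compact regions in dimension $3k$.*

## 5 Limitations of Effective Embedding Methods

An embedding method has to describe its regions in some way. Polytopes, boxes, balls and sets cut out by ReLU networks are all *semialgebraic*, i.e. Boolean combinations of solution sets of polynomial inequalities with real coefficients. More liberally, a region could be given by a program that lists generating points. None of these choices is sufficient.

**Corollary 2.** *Some QC knowledge base has a 3-dimensional convex geometric model with compact regions, but has no convex geometric model, in any finite dimension, that has semialgebraic regions or is generated or compactly generated by a hyperarithmetical presentation.*

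To see this, fix a dimension and a defining formula with real parameters for each region. The statement that some choice of parameters and vectors gives a convex model of $\mathcal K_e$ is a first-order sentence over $\mathbb R$. By Tarski's theorem, the set of $e$ for which there is a semialgebraic convex model is thus r.e. By Proposition 2 and the second result in Section 2.2, the set of $e$ for which there is a hyperarithmetical presentation of either kind is $\Pi^1_1$. The union of these sets is a $\Pi^1_1$ subset of the $\Sigma^1_1$-complete set $\{e\mid\mathcal K_e\text{ is embeddable}\}$. It is therefore a proper subset, and Proposition 3 gives the claim.

Reasoning over all convex models is equally hard.

**Corollary 3.** *Deciding whether a fact holds in all convex geometric models of a KB is $\Pi^1_1$-complete, even for the ontology $\Sigma_*$. In particular, this consequence relation has no sound and complete r.e. proof system.*

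Indeed, a fact $F$ holds in all such models iff adding the constraint $F\to\bot$ gives a KB that is not embeddable. For hardness, $\mathit{Bad}(c_\epsilon)$ holds in all convex models of $\mathcal K_e$ iff there are none.

## 6 Related Work

The positive result of Gutiérrez-Basulto and Schockaert (2018) has been followed by faithful embeddings for several description logics, using cones (Özçep, Leemhuis, and Wolter 2020), convex hulls (Lacerda, Ozaki, and Guimarães 2024) and boxes (Lourenço et al. 2026). Bourgaux et al. (2024) organize such properties, and call a method complete if it has a model for every satisfiable KB. Their Example 3 quotes completeness for quasi-chained rules without mentioning finite models. Corollary 1 shows that this hypothesis cannot simply be dropped.

Satisfiable KBs without convex models were known for rules that are not quasi-chained (Gutiérrez-Basulto and Schockaert 2018, Example 3), and for temporally attributed description logics (Bourgaux, Ozaki, and Pan 2021). Redlich and Bosse (2027) study the existence of a geometric model as a decision problem, and prove NP-completeness for box models of role-free metric-temporal KBs. We are not aware of an earlier classification for arbitrary convex regions.

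The closest techniques come from program analysis. Monniaux (2017; 2026) shows that the existence of polyhedral invariants is undecidable, and Fijalkow et al. (2019) do so for semilinear invariants. Our use of a parabola to protect a computation from convex combinations follows Monniaux. In those problems the space and the maps are given, and the candidate invariants can be enumerated. In ours, the model chooses all of them. Solovay, Arthan, and Harrison (2009) interpret second-order arithmetic in theories of normed spaces, but their languages have full first-order logic and a sort for the real numbers.

Two steps in the proof of Proposition 4 adapt known ideas. Lemma 6 is a form of the fact that congruences of convex sets are linear away from the boundary (see Sokolova and Woracek 2015). Lemma 7 extends the classical argument that a real polynomial without positive roots divides one with non-negative coefficients (Poincaré 1883). We prove both in the form needed.

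## 7 Conclusions and Future Work

For quasi-chained fragments with the finite model property, embeddability is the same as satisfiability. We have shown that for quasi-chained rules in general it is $\Sigma^1_1$-complete, and that an embedding may exist without having a semialgebraic or computable description. The ontology $\Sigma_*$ is artificial, and our results do not affect languages such as $\mathcal{ELHI}$. They do show that a complete and effective convex embedding method needs a restriction beyond quasi-chainedness.

Several questions remain open. It would be useful to find natural fragments without the finite model property for which embeddability is decidable. For closed but unbounded regions, Proposition 3 gives $\Sigma^1_1$-hardness, but we have no matching upper bound, since Proposition 1 does not preserve closedness. We have also left open the case of dimension one.

## APPENDIX

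### A.1 Proof of Proposition 2

Let $x$ generate $\eta$, and let $\eta_j$ be generated by the first $j$ points of each sequence. A fact holds in $\eta$ iff it holds in some $\eta_j$, and a constraint holds in $\eta$ iff it holds in every $\eta_j$. By the vertex argument of Section 3, a rule holds in $\eta$ iff for each $j$ there is a $j'$ such that all matches in $\eta_j$ have witnesses in $\eta_{j'}$. For fixed $j$ and $j'$, these are first-order statements about finitely many reals coded in $x$. Quantifier elimination effectively turns them into Boolean combinations of polynomial inequalities, which are uniformly arithmetical in $x$.

Now let $x$ compactly generate $\eta$. Boundedness of the sequences is arithmetical, as are comparisons between rationals and distances to regions. We may discard rules whose body mentions an empty region, and treat a rule whose head region is empty as a constraint. For an assignment $v$ to the variables of a body, let $d(v)$ be the largest distance from the tuple of a body atom to its region. Then:

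- A fact holds iff its tuple has distance 0 from its region.
- A constraint holds iff there is an $n$ with $d(v)\ge1/n$ for all rational $v$.
- A rule holds iff for each $n$ there is an $n'$ such that every rational $v$ with $d(v)<1/n'$ has a rational extension whose head tuple is within $1/n$ of its region.

The last two equivalences follow by approximating matches and witnesses by rational points, and by passing to convergent subsequences. Such subsequences exist because every variable occurs in an atom whose region is compact. All three conditions are arithmetical.

Membership in $\Sigma^1_1$ now follows from Proposition 1 and, in the compact case, from the fact that every compact set has a countable dense subset. $\square$

### A.2 Proof of Proposition 3

Both (b) and (c) trivially imply (d). The remaining claims are Lemmas 2–4.

**Lemma 1.** *There is a machine satisfying (M), with all-idle loops at $Q_=$ and $Q_\pm$.*

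*Proof.* Counter machines over $\mathbb N$, with increments, zero tests and decrements of positive counters, compute all computable functions and accept all r.e. relations (Minsky 1967). Our machines lack only the check that a counter is positive when it is decremented.

To decrement $c$ with this check, use an auxiliary counter $c'$ that is initially zero. First decrement $c$. Then apply $(c,c')\mapsto(c-1,c'+1)$ any number of times, and test $c=0$. Finally apply $(c,c')\mapsto(c+1,c'-1)$ any number of times, and test $c'=0$. This can be completed iff $c$ was positive, and its net effect is to decrement $c$.

The required machine applies arbitrary words $u$ and $v$ to registers 1 and 2, recording their codes in counters. It then idles on these two registers while running a semi-decision procedure for one of the two conditions in (M), both of which are r.e. in $(e,u,v)$. On success it enters the corresponding state, whose only transition is the all-idle loop. $\square$

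**Lemma 2.** *Every $\mathcal K_e$ is satisfiable.*

*Proof.* Take the universe $\Omega$. Interpret $c_w$ as $\mathrm{val}(w)$, $E$ as equality, $R_a$ as the graph of $a$, and each state as the set of register contents with which it is reachable on input $e$. Let $\mathit{Root}=\mathit{Zero}=\{0\}$, $\mathit{Pos}=P_e$, $\mathit{Neg}=-P_e$, $\mathit{Next}=\Omega^2$ and $\mathit{Bad}=\emptyset$. Rules (9) hold by (M), and (10) holds because $P_e\cap-P_e=\emptyset$. The other rules and the facts are immediate. $\square$

**Lemma 3.** *Statement (a) implies (b) and (c).*

*Proof.* Take $\alpha$ as in (1), and put $\hat p=(1,p(\alpha),p(\alpha)^2)$ for $p\in\Omega$. A letter $a$ changes $p(\alpha)$ into $\beta p(\alpha)+\gamma$, for constants $\beta,\gamma$ that depend on $a$. The linear map
$$L_a(x_0,x_1,x_2)=(x_0,\ \beta x_1+\gamma x_0,\ \beta^2x_2+2\beta\gamma x_1+\gamma^2x_0)$$
then satisfies $L_a\hat p=\widehat{ap}$. Since the vectors $\hat p$ span $\mathbb R^3$, words that act in the same way on $\Omega$ give the same composite map.

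Choose $\kappa>0$ such that every $\kappa L_a$ has operator norm at most $1/2$ for the maximum norm. Let $C=[-1,1]^3$ and $\mathbf y_w=\kappa^{|w|}\,\widehat{\mathrm{val}(w)}$. Then $\mathbf y_{wa}=\kappa L_a\mathbf y_w$ and $\|\mathbf y_w\|\le2^{-|w|}$. Put $\eta(c_w)=\mathbf y_w$ and
$$
\begin{aligned}
\eta(E)&=\{\mathbf x\oplus\mathbf x\mid\mathbf x\in C\}, & \eta(R_a)&=\{\mathbf x\oplus\kappa L_a\mathbf x\mid\mathbf x\in C\},\\
\eta(\mathit{Root})&=\{\mathbf y_\epsilon\}, & \eta(\mathit{Zero})&=\mathrm{CH}\{\mathbf 0,\mathbf y_\epsilon\},\\
\eta(\mathit{Bad})&=\{\mathbf x\in C\mid x_0=0\}, & \eta(\mathit{Next})&=\{\mathbf x\oplus\mathbf x'\mid\mathbf x,\mathbf x'\in C,\ x_0'=\kappa x_0\}.
\end{aligned}
$$
For a state $Q$, let $\eta(Q)$ be the convex hull of $\mathbf 0$ and of all points $\mathbf y_{w_1}\oplus\dots\oplus\mathbf y_{w_k}$, where $w_1,\dots,w_k$ are the traces of a run on input $e$ that ends in $Q$. Let $\eta(\mathit{Pos})$ and $\eta(\mathit{Neg})$ be the projections of $\eta(Q_\pm)$ to its first and second argument. Only finitely many generators of $\eta(Q)$ lie outside any neighbourhood of $\mathbf 0$. The generators thus form a compact set, and all regions are compact.

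The facts of $D_e$ and rules (2)–(6) and (11) hold by construction. The others are verified as follows.

- For (7), the linear map that acts as $\kappa L_{a_i}$ on argument $i$ sends generators of $\eta(Q)$ to generators of $\eta(Q')$.
- For (8), take a point of $\eta(Q)$ whose argument $i$ lies in $\eta(\mathit{Zero})$, and write it as a convex combination of generators with positive weights. The coordinate $x_2$ of argument $i$ is zero at this point and non-negative on all generators, so it is zero on each generator used. Since counters hold integers, the test is available after each of the corresponding runs. These generators therefore belong to $\eta(Q')$, as does $\mathbf 0$.
- The first rule in (9) holds on generators by (M), and the other two hold by definition.
- For (10), property (M) and the choice of $\alpha$ give $x_1>0$ on $\eta(\mathit{Pos})\setminus\{\mathbf 0\}$ and $x_1<0$ on $\eta(\mathit{Neg})\setminus\{\mathbf 0\}$. The two regions meet only in $\mathbf 0$, which lies in $\eta(\mathit{Bad})$.

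This proves (b). For (c), work in the affine plane $x_0=1$ and take $\kappa=1$. Interpret $E$ and $R_a$ as the graphs of the identity and of $L_a$ on this plane. Let $\mathit{Root}$ and $\mathit{Zero}$ be $\{\mathbf y_\epsilon\}$, let $\mathit{Next}$ hold everywhere, and let $\mathit{Bad}$ be empty. Define the constants, the states, $\mathit{Pos}$ and $\mathit{Neg}$ as before, omitting the generator $\mathbf 0$. The same verification applies, and $\eta(\mathit{Pos})$ and $\eta(\mathit{Neg})$ are now disjoint. $\square$

**Lemma 4.** *Statement (d) implies (a).*

*Proof.* Let $\eta$ be a convex geometric model of $\mathcal K_e$ in $\mathbb R^m$. Using (3) and (4), choose inductively a point $\mathbf x_w$ for each word $w$, such that $E(\mathbf x_w,\mathbf x_w)$ and $R_a(\mathbf x_w,\mathbf x_{wa})$ always hold. We take $\mathbf x_w=\eta(c_w)$ whenever $c_w$ exists.

Write $u\approx v$ for $E(\mathbf x_u,\mathbf x_v)$. By (2) and (4), this is an equivalence relation that is preserved by appending a letter. By (5), we may replace two adjacent letters by two others with the same action. In particular, words of equal length that differ only in the positions of idle letters are equivalent. A word $w$ over $\circ,+,-$ with value 0 is equivalent to $\circ^{|w|}$, because opposite letters can be brought together and replaced by $\circ\circ$. By (6), $\mathit{Zero}(\mathbf x_w)$ holds for each such word. Induction on runs, using (7) and (8), now shows that $Q(\mathbf x_{w_1},\dots,\mathbf x_{w_k})$ holds for the traces of every run that ends in $Q$.

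For a word $u$ and $n\ge|u|$, let $u[n]$ be $u$ followed by $n-|u|$ idle letters. For each $p\in\Omega$, fix a word $u_p$ without idle letters whose value is $p$. From (M), the idle loops and (9) we obtain:

- (i) If $u$ has no idle letters and $\mathrm{val}(u)=p$, then $u[n]\approx u_p[n]$ for all large $n$.
- (ii) If $p\in P_e$, then for all large $n$ there is a word $w\approx u_p[n]$ of length $n$ with $\mathit{Pos}(\mathbf x_w)$. The same holds for $p\in-P_e$ and $\mathit{Neg}$.

For $\mu\in\Delta(\Omega)$ and $n$ large enough, put $\mathbf x_{\mu,n}=\sum_p\mu(p)\,\mathbf x_{u_p[n]}$. Define
$$\mu\sim\nu\iff E(\mathbf x_{\mu,n},\mathbf x_{\nu,n})\text{ holds for all large }n.$$
Convexity of $\eta(E)$ gives $E(\mathbf x_{\mu,n},\mathbf x_{\mu,n})$ and also (C1). By (2), $\sim$ is then an equivalence relation. We check the other conditions of Proposition 4, for $S=S_e$.

*(C2).* Let $\mathbf z_\mu=\sum_p\mu(p)\,\mathbf x_{u_p[n]a}$. By convexity, $R_a(\mathbf x_{\mu,n},\mathbf z_\mu)$ holds. For large $n$ and all $p$ in the support of $\mu$, (i) gives $u_p[n]a\approx(u_pa)[n+1]\approx u_{ap}[n+1]$. Hence $E(\mathbf z_\mu,\mathbf x_{a\mu,n+1})$ holds, and likewise for $\nu$. If $\mu\sim\nu$, then (4) yields $E(\mathbf z_\mu,\mathbf z_\nu)$ for large $n$, so $a\mu\sim a\nu$.

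*(C3).* Let $|Y|=m+2$ and fix a large $n$. By Radon's theorem, there are $\mu,\nu\in\Delta(Y)$ with disjoint supports and $\mathbf x_{\mu,n}=\mathbf x_{\nu,n}$. Thus $E(\mathbf x_{\mu,n},\mathbf x_{\nu,n})$ holds. Convexity gives $R_\circ(\mathbf x_{\mu,j},\mathbf x_{\mu,j+1})$ for all $j\ge n$, and likewise for $\nu$. Repeated use of (4) shows $\mu\sim\nu$.

*(C4).* Suppose that $\mu\sim\nu$ with $\mu\in\Delta(P_e)$ and $\nu\in\Delta(-P_e)$. Take $n$ large, and choose a word $w_p$ as in (ii) for each $p$ in either support. Put $\mathbf z=\sum_p\mu(p)\mathbf x_{w_p}$ and $\mathbf z'=\sum_p\nu(p)\mathbf x_{w_p}$. Convexity gives $\mathit{Pos}(\mathbf z)$, $\mathit{Neg}(\mathbf z')$, $E(\mathbf z,\mathbf x_{\mu,n})$ and $E(\mathbf z',\mathbf x_{\nu,n})$. By (2) and (10), $\mathit{Bad}(\mathbf z)$ holds.

Let $\mathbf z_j$ be defined like $\mathbf z$, with each $w_p$ replaced by its prefix of length $j$. The first rule in (11) and convexity give $\mathit{Next}(\mathbf z_j,\mathbf z_{j+1})$. So $\mathit{Bad}$ propagates from $\mathbf z_n=\mathbf z$ to $\mathbf z_0=\eta(c_\epsilon)$, which violates the constraint.

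Proposition 4 and (1) now give (a). $\square$

### A.3 Proof of Proposition 4

By (C2), the relation $\sim$ is invariant under all maps $p\mapsto t^jp+r$. By (C4) and reflexivity, $0\notin P$.

Call a finite set $I\subseteq\Omega$ *independent* if $\Delta(I)$ contains no two equivalent distributions with disjoint supports. The *rank* of a set is the largest size of an independent subset. By (C3), ranks are at most $m+1$.

Choose $s_0\in S$ such that the ideal $s_0\Omega$ has the smallest possible rank, and replace $\sim$ by its pullback along the injection $p\mapsto s_0p$. Conditions (C1) and (C3) are clearly preserved. So is (C2), because $s_0(t^jp+r)=t^j(s_0p)+s_0r$, and so is (C4), because $s_0P\subseteq P$. Since $s_0s\Omega\subseteq s_0\Omega$, the choice of $s_0$ ensures that after this replacement
$$\operatorname{rank}(s\Omega)=\operatorname{rank}(\Omega)\quad\text{for all }s\in S.\tag{12}$$

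Let $W$ be the real vector space with basis $(\delta_p)_{p\in\Omega}$, so that $\Delta(\Omega)\subseteq W$. Put
$$L=\{c(\mu-\nu)\mid c\ge0,\ \mu\sim\nu\}.$$
This is a subspace, by (C1) and symmetry. Let $V=W/L$, and write $[\mu]$ for the class of $\mu$. We call a distribution *deep* if, for every finite $F\subseteq\Omega$, it is equivalent to a distribution whose support contains $F$. Translates of deep distributions are deep. By (C1), so is every mixture that gives positive weight to a deep distribution.

**Lemma 5.** *The space $V$ is finite-dimensional, and $\Delta(s\Omega)$ contains a deep distribution for every $s\in S$.*

*Proof.* By (12), there is an independent set $I\subseteq s\Omega$ of size $\operatorname{rank}(\Omega)$. Let $\mu$ be uniform on $I$, and let $p\notin I$. Since $I\cup\{p\}$ is not independent but $I$ is, there are $\xi\in\Delta(I)$ and $\xi'\in\Delta(I\cup\{p\})$ with $\xi\sim\xi'$ and $\xi'(p)>0$. The equation $[\xi]=[\xi']$ expresses $[\delta_p]$ in terms of the classes $[\delta_{p'}]$ with $p'\in I$. These classes therefore span $V$.

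Moreover, $\mu=\gamma\xi+(1-\gamma)\zeta$ for some $\gamma\in(0,1)$ and $\zeta\in\Delta(I)$. Thus $\mu\sim\gamma\xi'+(1-\gamma)\zeta$, whose support contains $p$. Averaging finitely many such distributions together with $\mu$ shows that $\mu$ is deep. $\square$

**Lemma 6.** *If $\mu$ and $\nu$ are deep and $[\mu]=[\nu]$, then $\mu\sim\nu$.*

*Proof.* Write $\mu-\nu=c(\xi-\xi')$ with $c\ge0$ and $\xi\sim\xi'$. By depth, there are $\mu^*\sim\mu$, $\nu^*\sim\nu$ and $\gamma>0$ such that $\mu^*\ge\gamma\xi$ and $\nu^*\ge\gamma\xi$ pointwise. For $\lambda\in[0,1]$, put $\zeta_\lambda=(1-\lambda)\mu+\lambda\nu$ and $\zeta^*_\lambda=(1-\lambda)\mu^*+\lambda\nu^*$.

Choose $N\ge2$ such that $\theta=1/N$ satisfies $\theta c\le(1-\theta)\gamma$. Then $\rho=(1-\theta)\zeta^*_\lambda-\theta c\xi$ is non-negative. Using (C1) and $\mu+c\xi'=\nu+c\xi$, we get
$$
\theta\mu+(1-\theta)\zeta_\lambda\ \sim\ \theta\mu+\theta c\xi+\rho\ \sim\ \theta\mu+\theta c\xi'+\rho\ =\ \theta\nu+\theta c\xi+\rho\ \sim\ \theta\nu+(1-\theta)\zeta_\lambda .
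$$
For $\lambda=j/(N-1)$, this says that $\zeta_{j/N}\sim\zeta_{(j+1)/N}$. Chaining these equivalences for $j=0,\dots,N-1$ gives $\mu\sim\nu$. $\square$

From now on we assume, for a contradiction, that no $\alpha>0$ makes all elements of $S$ positive. Since $t\in S$, for every real $\alpha\ne0$ there is then an $s\in S$ with $s(\alpha)\le0$. A *positive combination* is a non-empty sum $\sum_i\lambda_is_i$ with real $\lambda_i>0$ and $s_i\in S$.

**Lemma 7.** *Every real polynomial $\chi$ with $\chi(0)\ne0$ divides some positive combination in $\mathbb R[t,t^{-1}]$.*

*Proof.* We have $1\in S$, and positive combinations are closed under products. It thus suffices to treat the irreducible factors of $\chi$. For a factor $t-\alpha$, take $s\in S$ with $s(\alpha)\le0$. Then $s-s(\alpha)\cdot1$ is a positive combination that vanishes at $\alpha$.

For a quadratic factor, let $z$ be its root with argument $\theta\in(0,\pi)$, and let $n$ be least with $n\theta\ge\pi$. The complex numbers $1,z^{n-1},z^n$ lie in no open half-plane bounded by a line through 0, so their convex hull contains 0. Hence some positive combination of powers of $t$ vanishes at $z$, and it is divisible by the factor. $\square$

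The subspace $L$ is invariant under the maps $p\mapsto t^jp+r$, so these act linearly on $V$. Let $g_r$ be the action of $p\mapsto p+r$, and let $h$ be the action of $p\mapsto tp$. Then $g_{r+r'}=g_rg_{r'}$ and $g_{tr}=hg_rh^{-1}$.

**Lemma 8.** *There are $s_1,\dots,s_n\in S$, with $n\ge1$, that have the following property. If $P'$ is the set of non-empty finite sums of elements $t^js_i$, where $j\in\mathbb Z$ and $1\le i\le n$, then $\{g_r\mid r\in P'\}$ and $\{g_r\mid r\in-P'\}$ have the same closure in $\mathrm{GL}(V)$.*

*Proof.* Since the $g_r$ commute, the complexification of $V$ is a direct sum of common invariant subspaces, on each of which $g_r=z(r)U_r$ for a scalar $z(r)\neq0$ and a unipotent map $U_r$. Both $z$ and $U$ are homomorphisms in $r$. Define $\ell(r)$ to act on each such subspace as
$$\log|z(r)|\cdot\mathrm{Id}+\log U_r,$$
where $\log U_r$ is given by the finite power series. Then $\ell$ is additive. The map $g_r$ differs from $\exp\ell(r)$ only by a scalar of modulus 1 on each subspace. So if $\ell(r)$ stays bounded along a sequence, then $g_r$ and $g_{-r}$ do too.

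The map $\ell(r)$ is determined by $g_r$ alone: on the generalized eigenspace of $g_r$ for the eigenvalue $z$, it equals $\log|z|\cdot\mathrm{Id}+\log(g_r/z)$. This description is compatible with conjugation. Hence $\ell(tr)=A\,\ell(r)$, where $A$ is the operator $Z\mapsto hZh^{-1}$. By additivity, $\ell(r)=r(A)\,\ell(1)$, and we use this formula to extend $\ell$ linearly to $\mathbb R[t,t^{-1}]$.

Let $\chi$ be the characteristic polynomial of $A$. It is real because $h$ is real, and $\chi(0)\ne0$ because $A$ is invertible. By the Cayley–Hamilton theorem, $\ell$ vanishes on all multiples of $\chi$. Lemma 7 thus provides $s_1,\dots,s_n\in S$ and $\lambda_1,\dots,\lambda_n>0$ with
$$\sum_i\lambda_i\,\ell(t^js_i)=0\quad\text{for all }j\in\mathbb Z.\tag{13}$$

Fix $j$, and put $r_N=\sum_i\lfloor N\lambda_i\rfloor\,t^js_i$. By (13), the sequence $\ell(r_N)$ is bounded, and hence so are $g_{r_N}$ and $g_{-r_N}$. Choose $N_1<N_2<\cdots$, with gaps tending to infinity, along which $g_{r_N}$ converges. For $d_l=r_{N_{l+1}}-r_{N_l}$ we obtain
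$$g_{d_l}-\mathrm{Id}=\big(g_{r_{N_{l+1}}}-g_{r_{N_l}}\big)\,g_{-r_{N_l}}\longrightarrow0 .$$
The integer coefficients $\lfloor N_{l+1}\lambda_i\rfloor-\lfloor N_l\lambda_i\rfloor$ of $d_l$ tend to infinity. So for each $i$ we have $d_l-t^js_i\in P'$ for large $l$, and $g_{d_l-t^js_i}\to g_{-t^js_i}$.

The closure of $\{g_r\mid r\in P'\}$ is closed under products, and we have shown that it contains every $g_{-t^js_i}$. It therefore contains $\{g_r\mid r\in-P'\}$. Taking inverses gives the reverse inclusion. $\square$

We can now finish the proof. Let $C_+$ and $C_-$ be the images of $\Delta(P')$ and $\Delta(-P')$ in $V$, so that
$$C_\pm=\mathrm{CH}\{g_r[\delta_0]\mid r\in\pm P'\}.$$
By Lemma 8, these convex sets have the same closure. In finite dimension, a non-empty convex set has a non-empty relative interior, which equals that of its closure (Rockafellar 1970, Theorems 6.2 and 6.3). Hence some point $\mathbf v$ lies in the relative interior of both sets.

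By Lemma 5, there is a deep distribution in $\Delta(s_1\Omega)$. For large $N$, translating it by $\pm Ns_1\sum_{|j|\le N}t^j$ gives deep distributions $\mu_\pm\in\Delta(\pm P')$. The segment from $[\mu_+]$ to $\mathbf v$ can be prolonged beyond $\mathbf v$ within $C_+$. Thus $\mathbf v=[\mu]$ for some $\mu\in\Delta(P')$ that is a mixture with positive weight on $\mu_+$, and such a $\mu$ is deep. In the same way, $\mathbf v=[\nu]$ for some deep $\nu\in\Delta(-P')$. Lemma 6 gives $\mu\sim\nu$. Since $P'\subseteq P$, this contradicts (C4). $\square$

### A.4 Proof of Proposition 5

Make the states unary. Add binary relation names $F_1,\dots,F_k$, and a binary name $M_\tau$ for each move $\tau=(Q,a_1,\dots,a_k,Q')$. Replace (7) by
$$
\begin{gathered}
Q(U)\to\exists U'.\,M_\tau(U,U'),\qquad M_\tau(U,U')\to Q'(U'),\\
M_\tau(U,U')\wedge F_i(U,X)\wedge R_{a_i}(X,Y)\to F_i(U',Y)\qquad(1\le i\le k),
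\end{gathered}
$$
and replace (8) by $Q(U)\wedge F_i(U,X)\wedge\mathit{Zero}(X)\to Q'(U)$. In (9), replace each body $Q(\bar X)$ by $Q(U)\wedge F_1(U,X_1)\wedge F_2(U,X_2)$. In $D_e$, replace the fact for $Q_0$ by $Q_0(d)$ and the facts $F_i(d,c_{w_i})$, for a new constant $d$. The resulting ontology is quasi-chained.

In any convex model, induction shows that for each run with traces $w_1,\dots,w_k$ that ends in $Q$, there is a point $\mathbf u$ with $Q(\mathbf u)$ and $F_i(\mathbf u,\mathbf x_{w_i})$ for all $i$. Statements (i) and (ii) in the proof of Lemma 4 follow as before, and the rest of that proof is unchanged.

Conversely, take the compact model from Lemma 3, and identify $\mathbb R^3$ with a coordinate subspace of $\mathbb R^{3k}$. Each region $\eta(Q)\subseteq\mathbb R^{3k}$ now interprets a unary name. Let $\eta(d)$ be the concatenation of the initial vectors, and let $\eta(F_i)$ be the graph of the $i$-th projection $C^k\to C$. Let $\eta(M_\tau)$ be the graph of the linear map associated with $\tau$, restricted to $\eta(Q)$. These regions are compact and convex, and the new rules hold by the verification of (7)–(9) in Lemma 3. Membership in $\Sigma^1_1$ is given by Proposition 2. $\square$
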